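# The importance of irrelevant variables: an entropy law for MDI in finite samples

Claude

*Autonomous unpublished manuscript*

> **Overview.** With an infinite sample, the Mean Decrease of Impurity (MDI) of totally randomised trees vanishes on irrelevant variables. With a finite sample it does not, and we ask which population quantity it then measures. The answer is an entropy. We approximate the whole importance vector, for dependent inputs and an arbitrary output. The impurity that a sample of size $N$ cannot explain is shared among the variables in proportion to their conditional entropies, even when the impurity is the Gini index. One formula thus accounts for the biases due to cardinality, category frequencies and redundancy. In very high dimensions, a weakly relevant variable $X$ is ranked by $I(X;Y)\log N+H(X)H(Y)$. It therefore needs a sample size exponential in $1/I(X;Y)$ to overtake a noise variable of larger entropy, and we give the exact exponent. An exponential barrier remains for any fixed number of candidate variables per node. With binary splits, entropy is replaced by extropy.

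## 1 Motivation

Louppe et al. (2013) computed the MDI importances of totally randomised trees for an infinite sample. Sutera (2019, Chapter 5) develops this theory. Irrelevant variables receive nothing, they do not affect the other importances, and no interaction degree is favoured. His Section 4.4.5 surveys what is observed in finite samples instead, with separate biases for the number of categories, the category frequencies and correlation.

His Section 5.8.2 links the two pictures through the bias $(|X|-1)(|Y|-1)/2N$ of a plug-in mutual information (Goebel et al., 2005; Louppe, 2014). This suggests a spurious importance that is linear in the cardinality and blind to the frequencies. That approximation, however, concerns large nodes. A fully developed tree with enough variables isolates every observation, so it hands out all the impurity of the output, explained or not. We ask what this part of the importance measures.

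Our contribution is three-fold.

1. We give a finite-sample counterpart of the formula of Louppe et al., with an error bound summed over all variables (Section 2).
2. We expand the importance of a single variable to second order in very high dimensions, and deduce the sample size at which a ranking becomes correct (Section 3).
3. We show what remains true with greedy split selection (Section 4) and with binary splits (Section 5).

Proofs are in the appendices.

**Related works.** Scornet (2023) shows that the sum of the importances of a fully grown tree contains the noise. Li et al. (2019) bound the total importance of noise variables in terms of the leaf size, and their upper bound is uninformative for fully developed trees. Neither work says how the noise is shared. Li and Melikechi (2026) settle this for CART in an additive model with one binary and one continuous input: the latter takes all of it.

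Agarwal et al. (2023) relate the bias to the number of splits, and report that MDI favours inputs of high entropy and low correlation. Durst et al. (2026) quantify the effect of correlation for stumps. Soonaye et al. (2026) study population trees of fixed depth with added noise variables. The cardinality and frequency biases were documented by Strobl et al. (2007) and Boulesteix et al. (2012). To our knowledge, the shares of categorical variables in a fully developed forest have not been computed before.

Our method owes its starting point to game theory. These importances are Shapley values (Sutera et al., 2021). When the inputs and the output are all independent, the underlying game is a mixture of weighted majority games. Neyman (1982) proved that the Shapley value of such a game with small weights is nearly proportional to the weights. Dependent inputs and a dependent output fall outside his theorem, and we give a direct argument. Sections 3 and 5 use renewal theory as it is used in the analysis of tries (Janson, 2012).

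### Notational conventions

The inputs $V=\{X_1,\dots,X_p\}$ and the output $Y$ each take at most $c$ values. The learning set has $N\ge3$ independent observations. Logarithms are natural and $L=\log N$. Ensembles are infinite, trees are fully developed, and there is no bootstrap.

The impurity $i$ is the Shannon entropy or the Gini index. We write $G(Y;X_m|B)=i(Y|B)-i(Y|B,X_m)$, which is $I(Y;X_m|B)$ in the Shannon case. Hats denote empirical quantities. Totally randomised multiway trees give

$$Imp_N(X_m)=\sum_{k=0}^{p-1}\frac{1}{\binom pk(p-k)}\sum_{B\subseteq V\setminus\{X_m\},\,|B|=k}\hat G(Y;X_m|B),\tag{1}$$

and $Imp_\infty$ is the same expression without the hat.

A node $t$ is a set $B\subseteq V$ together with a configuration of $B$. Its probability $P(t)$, its impurity $i(t)$, the impurity decrease $G(X_m|t)$ and the entropy $H(X_m|t)$ are population quantities. The last two vanish when $X_m\in B$.

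## 2 Totally randomised and fully developed trees

**Setting of this section:** $K=1$, multiway splits, Shannon or Gini impurity, $N$ finite.

### 2.1 Arbitrary inputs

Draw a uniform ordering $\sigma$ of the variables and, independently, a new input vector $x$. The *random branch* is $t_0,\dots,t_p$, where $t_k$ fixes the first $k$ variables of $\sigma$ to their values in $x$.

Along this branch, a split on $X_m$ lowers $\log P(t)$ by $H(X_m|t)$ on average. The empirical impurity collapses when the expected node size $NP(t)$ falls to about one. A variable that makes longer steps is more likely to make the step that crosses this level. We now make this idea precise.

Let $R=L^{1/3}$. Let $\psi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right, and set

$$\rho(t)=\psi\Big(\frac{\log (NP(t))}{R}\Big),\qquad \dot\rho(t)=\frac1R\,\psi'\Big(\frac{\log (NP(t))}{R}\Big).$$

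Thus $\rho$ is a smooth indicator of the nodes that the sample reaches, and $\dot\rho$ is a window around the last of them.

**Definition 1.** Fix a depth $D$. The *signal* and the *excess* of $X_m$ are

$$Sig_m=\mathbb E\sum_{k<D}\mathbb 1(\sigma_{k+1}=m)\,\rho(t_k)\,G(X_m|t_k),$$
$$Exc_m=\mathbb E\sum_{k<D}\mathbb 1(\sigma_{k+1}=m)\,\dot\rho(t_k)\,i(t_k)\,H(X_m|t_k).$$

**Definition 2.** Fix $\gamma>0$. A node is *exhausted* if $\sum_mH(X_m|t)<\gamma p$. Let $\nu$ be the number of exhausted nodes among $t_0,\dots,t_D$, and let

$$\varepsilon=\mathbb E\min(1,NP(t_D))+\mathbb E\nu .$$

The quantity $\varepsilon$ is small when the observations are isolated before the inputs run out of entropy.

**Theorem 1.** *For every distribution of $(V,Y)$ and every $1\le D\le\min(p,L^2)$,*

$$\mathbb E\sum_{m=1}^p\big|Imp_N(X_m)-Sig_m-Exc_m\big|\le C\,(L^{-1/6}+\varepsilon),$$

*where $C$ depends only on $c$ and $\gamma$.*

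*Proof.* See Appendix A. ∎

For instance, suppose that no value of an input has probability above $1-\delta$ given the other inputs. Take $\gamma=\delta/2$ and $D=\lceil2L/\delta\rceil$. If $p\ge2D$, then $\nu=0$ and $P(t_D)\le N^{-2}$, so $\varepsilon\le1/N$. No other restriction on the dependence is needed, and $p$ may be arbitrarily large.

An irrelevant variable has no signal. Its importance is therefore a weighted average of its conditional entropies, with weights that do not depend on the variable.

### 2.2 Independent groups of inputs

The formula becomes explicit when dependence is local. Let $B_u$ contain each variable independently with probability $u$, and define

$$g_m(u)=\mathbb E\,G(Y;X_m|B_u\setminus\{X_m\}),\qquad h_m(u)=\mathbb E\,H(X_m|B_u\setminus\{X_m\}),$$
$$Res(u)=\mathbb E\,i(Y|B_u),\qquad \mathcal H(u)=\mathbb E\,H(B_u).$$

Differentiation gives $\mathcal H'=\sum_mh_m$ and $Res'=-\sum_mg_m$. Owen's (1972) form of the Shapley value gives $Imp_\infty(X_m)=\int_0^1g_m(u)\,du$.

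**Theorem 2.** *Suppose that $V$ splits into mutually independent groups of at most $d$ variables, and that $H(V)\ge\gamma p$ for some $\gamma\in(0,1)$. The law of $Y$ given $V$ is arbitrary. There is a constant $C=C(c,d,\gamma)$ with the following properties.*

*(a) If $\log N\le(1-\gamma)H(V)$, let $\tau$ solve $\mathcal H(\tau)=\log N$. Then*

$$\mathbb E\sum_{m=1}^p\left|Imp_N(X_m)-\int_0^\tau g_m(u)\,du-Res(\tau)\,\frac{h_m(\tau)}{\sum_jh_j(\tau)}\right|\le CL^{-1/6}.$$

*(b) If $\log N\ge(1+\gamma)H(V)$, then $\mathbb E\sum_m|Imp_N(X_m)-Imp_\infty(X_m)|\le CN^{-1/C}$.*

*Proof.* See Appendix B. ∎

The infinite-sample theory thus applies once $\log N$ exceeds the joint entropy of the inputs. Below that threshold, the forest computes the Shapley integral only up to $\tau$. It divides the remaining impurity according to a rule that does not involve $Y$. The following examples are in regime (a).

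**Example 1 (cardinality and frequencies).** For independent inputs, $X_m$ receives the fraction $H(X_m)/\sum_jH(X_j)$ of the remainder. Suppose that $Y$ is pure noise, half of the inputs are fair bits, and half are uniform on 16 values. The second half receives $4/5$ of the importance in the limit, whereas a bias linear in $|X|-1$ would give $15/16$. At equal cardinality, a more balanced variable receives more.

**Example 2 (redundancy).** If a group consists of $d$ copies of a variable, then $h_m(\tau)=(1-\tau)^{d-1}H(X_m)$. Each copy is penalised by the factor $(1-\tau)^{d-1}$ relative to an independent variable with the same law.

**Example 3 (interaction degree).** Let $Y$ be the XOR of a fixed number $r$ of $p$ independent fair bits, with the Shannon impurity. Then $\tau=(\log_2N)/p$. The relevant variables together receive the fraction $\tau^r+o(1)$ of the importance, and the irrelevant ones receive the rest.

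## 3 In very high dimensions

**Setting of this section:** $K=1$, multiway splits, Shannon impurity, $N\to\infty$, $p/L^2\to\infty$.

When $p\gg L$, every importance is small, and a ranking is decided at the scale $1/p$. We now work at that scale.

Let $V_0$ be a set of $r$ variables, with $r$ fixed, having an arbitrary joint law with $Y$. The other $p-r$ inputs, called the *background*, are independent copies of a fixed variable $X_*$, and are independent of $(V_0,Y)$. Let $\mu$ and $\mu_2$ be the first two moments of $-\log P(X_*)$, so that $\mu=H(X_*)$. We assume that the values of $-\log P(X_*)$ are not all integer multiples of one number. A coin of bias $1/3$ is an example.

Define

$$J(X;Y)=\tfrac12\,\mathbb E\big[\log^2P(X,Y)-\log^2P(X)-\log^2P(Y)\big].$$

If $X$ and $Y$ are independent, expanding the square gives $J(X;Y)=H(X)H(Y)$.

**Theorem 3.** *For every $X\in V_0$,*

$$p\,\mu\,Imp_N(X)=I(X;Y)\Big(\log N+\frac{\mu_2}{2\mu}\Big)+J(X;Y)+o(1),$$

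*where the remainder tends to zero in mean absolute value, uniformly in the law of $(V_0,Y)$.*

*Proof.* See Appendix C. ∎

The ratio of a spurious importance to a true one therefore decays only as $1/\log N$.

**Corollary 4.** *Let $X,Z\in V_0$, with $Z$ independent of $Y$. Fix the marginal laws of $X$, $Z$ and $Y$, and suppose that*

$$\lambda^*=H(Y)\,\big(H(Z)-H(X)\big)>0.$$

*Let $I(X;Y)\log N\to\lambda<\infty$. The probability that $X$ is ranked above $Z$ tends to $1$ if $\lambda>\lambda^*$, and to $0$ if $\lambda<\lambda^*$.*

*Proof.* Here $I(X;Y)\to0$, so the law of $(X,Y)$ tends to the product of its marginals. By continuity, $J(X;Y)\to H(X)H(Y)$. Theorem 3 then gives $p\mu\,(Imp_N(X)-Imp_N(Z))\to\lambda-\lambda^*$ in probability. ∎

**Example 4.** Let $X$ and $Y$ be fair bits that agree with probability $0.6$. Let $Z$ be uniform noise on ten values, and let the background coins have bias $1/3$. Then $I(X;Y)\approx0.0201$, $J(X;Y)\approx0.472$ and $H(Z)H(Y)\approx1.596$. Ignoring the remainders, the two expansions cross near $N=10^{24}$. A chi-square test detects the dependence between $X$ and $Y$ with a few hundred observations.

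## 4 Non-totally randomised trees

**Setting of this section:** $K\ge1$ fixed, multiway splits, Shannon impurity, $p\to\infty$.

Each node now draws $K$ variables among those unused on its branch and splits on the best one, with ties broken at random. We write $Imp^K_N$ for the resulting importance. This selection favours relevant variables, but it does not remove the exponential barrier.

Let $Y$ be a fair bit, and let $X$ be obtained by flipping $Y$ with probability $1/2-\eta$. Then $I(X;Y)\sim2\eta^2$ as $\eta\to0$. Let $Z$ be uniform on four values and let the other $p-2$ inputs be fair bits. These are independent of each other and of $(X,Y)$.

**Theorem 5.** *For every $K$ there is $a_K>0$ such that, whenever $0<\eta\le a_K$ and $N\le\exp(a_K/\eta^2)$,*

$$\lim_{p\to\infty}p\,\mathbb E\big[Imp^K_N(Z)-Imp^K_N(X)\big]\ge a_K .$$

*Proof.* See Appendix D. ∎

## 5 Binary trees

**Setting of this section:** $K=1$, binary splits, Gini impurity, $N\to\infty$, $p/L^2\to\infty$.

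Sutera (2019, Section 5.7) shows that ordered and unordered binary splits can give different importances to a relevant variable. We show that the choice does not matter for a noise variable.

Take the model of Section 3 with a binary background and $V_0=\{Z\}$, where $Z$ has a fixed non-degenerate law and is independent of $Y$. Each node picks a variable uniformly among those that are not constant on its sample. It divides the observed values into two non-empty sets, by any rule that ignores the outputs.

**Theorem 6.** *Whatever this rule,*

$$p\,\mu\,\mathbb E\,Imp_N(Z)\to i(Y)\,\mathrm{Ex}(Z),\qquad \mathrm{Ex}(Z)=-\sum_z(1-P(z))\log(1-P(z)).$$

*Proof.* See Appendix E. ∎

The quantity $\mathrm{Ex}$ is the *extropy* of Lad et al. (2015). It equals the entropy for a binary variable and never exceeds $1$. The cardinality bias of these trees is therefore bounded: in the limit, no noise variable receives more than $1/\log2\approx1.44$ times the importance of a fair bit.

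## 6 Result summary

| Trees | Regime | Behaviour of the importance | Result |
|---|---|---|---|
| $K=1$, multiway | Any inputs with small $\varepsilon$ | Signal plus weighted conditional entropy | Thm. 1 |
| $K=1$, multiway | Groups, $\log N<H(V)$ | Truncated Shapley integral plus entropy share | Thm. 2(a) |
| $K=1$, multiway | Groups, $\log N>H(V)$ | $Imp_\infty$ | Thm. 2(b) |
| $K=1$, multiway | $p\gg\log^2N$, weak signal | Proportional to $I(X;Y)\log N+H(X)H(Y)$ | Thm. 3 |
| $K$ fixed, multiway | $p\to\infty$ | Noise can lead until $N$ is exponentially large | Thm. 5 |
| $K=1$, binary | $p\gg\log^2N$, no signal | Proportional to extropy | Thm. 6 |

## 7 Conclusions and future work

In a fully developed forest with many inputs, the importance of an irrelevant variable estimates a property of the input distribution. One consequence concerns thresholds set by a random probe. In the setting of Theorem 3, an irrelevant variable with more entropy than the probe beats it with probability tending to one. A probe should therefore match the entropy of the variable that it tests.

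Several limitations remain. The rate $L^{-1/6}$ is slow, and we do not claim that it is optimal. For $K>1$ we prove only a lower bound on the sample size, in expectation and with $K$ fixed. The exact shares for $K>1$, the case where $K$ grows with $p$, and binary trees with a general background are open.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ may change from line to line and depends only on the parameters fixed in the statement. In Appendices A and B we may assume that $N$ is large, since the left-hand sides are bounded when $N$ is bounded.

Put $S_k=-\log P(t_k)$, $w_k=S_{k+1}-S_k\ge0$ and $W=[L-R,L]$. Let $\mathcal F_k$ be the history of the branch up to $t_k$. Given $\mathcal F_k$ and $\sigma_{k+1}=m$, the step $w_k$ has mean $H(X_m|t_k)$ and satisfies

$$\mathbb P(w_k\ge s\mid\mathcal F_k,\sigma_{k+1})\le ce^{-s}.\tag{2}$$

For a function $f$ on nodes, define the vector $\phi(f)$ by

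$$\phi_m(f)=\mathbb E\sum_{k<D}\mathbb 1(\sigma_{k+1}=m)\big(f(t_k)-f(t_{k+1})\big).$$

Let $n_t$ be the number of observations in $t$, and let $e(t)=\mathbb E[n_t\hat i(t)]/(NP(t))$.

**Lemma A.1.** *We have $0\le i(t)-e(t)\le C/(NP(t))$ and $0\le e(t)\le CNP(t)$. Replacing one observation changes any $\hat G(Y;X_m|B)$ by at most $CL/N$.*

*Proof.* Condition on $n_t=n\ge1$. For the Gini index, $\mathbb E[n\hat i]=(n-1)\,i(t)$. For the entropy, $i(t)-\mathbb E\hat i$ is the expected Kullback–Leibler divergence of the empirical law from the true one. It is at most the expected chi-square divergence, hence at most $(c-1)/n$. This gives the first bound.

The second bound follows from $n\hat i\le Cn(n-1)$ and $\mathbb E[n_t(n_t-1)]\le(NP(t))^2$.

Finally, in terms of the class counts $n_y$, the product $n\hat i$ is $n\log n-\sum_yn_y\log n_y$ or $n-\sum_yn_y^2/n$. Adding or removing one observation changes either by at most $CL$. ∎

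**Lemma A.2.** *For any interval of length one, the number $M$ of non-exhausted nodes $t_k$ with $S_k$ in the interval satisfies $\mathbb EM^2\le C$.*

*Proof.* At a non-exhausted node, $\mathbb E[w_k|\mathcal F_k]\ge\gamma$, and $\mathbb E[w_k^2|\mathcal F_k]\le C$ by (2). The Paley–Zygmund inequality gives $\mathbb P(w_k\ge\gamma/2\mid\mathcal F_k)\ge1/C$. Since $S_k$ is non-decreasing, at most $2/\gamma+1$ such steps start in the interval. Hence $M$ is dominated by a negative binomial variable whose parameters depend only on $c$ and $\gamma$. ∎

The next lemma is the main step. It shows that the precise way in which the impurity collapses does not matter.

**Lemma A.3.** *If $|f(t)|\le\exp(-\mathrm{dist}(-\log P(t),W))$ for all $t$, then $\|\phi(f)\|_1\le C(R/\sqrt L+\varepsilon)$.*

*Proof.* Choose signs $\xi_m\in\{-1,1\}$ with $\xi_m\phi_m(f)=|\phi_m(f)|$, and write $f_k=f(t_k)$. Summation by parts gives

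$$\|\phi(f)\|_1=\mathbb E[\xi_{\sigma_1}f_0]-\mathbb E[\xi_{\sigma_D}f_D]+\sum_{k=1}^{D-1}\mathbb E\big[f_k(\xi_{\sigma_{k+1}}-\xi_{\sigma_k})\big].$$

The second term is at most $\varepsilon$ in absolute value, because $|f_D|\le\min(1,NP(t_D))$.

Let $k_0=\lceil L/(4\log c)\rceil$. For $k<k_0$, we have $\mathbb P(S_k\ge L/2)\le c^ke^{-L/2}\le e^{-L/4}$. Since $R\le L/4$, this gives $\mathbb E|f_k|\le2e^{-L/4}$. The terms with $k<k_0$, including the first term, contribute at most $CLe^{-L/4}$.

For $k\ge k_0$, condition on $x$ and on the unordered set $\{\sigma_1,\dots,\sigma_k\}$, which together determine $t_k$. Then $\sigma_k$ is uniform in this set and $\sigma_{k+1}$ is uniform outside it. The conditional mean of $\xi_{\sigma_{k+1}}-\xi_{\sigma_k}$ is therefore

$$-\frac p{p-k}A_k,\qquad\text{where}\quad A_k=\frac1k\sum_{j\le k}\xi_{\sigma_j}-\frac1p\sum_m\xi_m .$$

This mean is at most $2$ in absolute value, so exhausted nodes contribute at most $2\varepsilon$. At a non-exhausted node, $p-k\ge\gamma p/\log c$, so the mean is at most $C|A_k|$ in absolute value.

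The sequence $A_k$ is a reverse martingale with $\mathbb EA_k^2\le1/k$. Doob's inequality gives $\|\max_{k\ge k_0}|A_k|\|_2\le2/\sqrt{k_0}$. By Lemma A.2 and Minkowski's inequality over unit intervals, the sum of $|f_k|$ over non-exhausted nodes has $2$-norm at most $CR$. By Cauchy–Schwarz, these nodes contribute at most $CR/\sqrt L$. ∎

*Proof of Theorem 1.*

**Step 1: fluctuations.** The weight of $B$ in (1) is the probability that $\sigma$ starts with the set $B$ and continues with $m$. The terms of (1) with $k<D$ thus have total expectation $\phi_m(e)$. Their total weight is $D/p$. By Lemma A.1 and the Efron–Stein inequality, their sum has standard deviation at most $CDL/(p\sqrt N)$.

The terms with $k\ge D$ are non-negative. Summed over $m$, they have expectation $\mathbb Ee(t_D)-\mathbb Ee(t_p)\le C\varepsilon$. Hence

$$\mathbb E\|Imp_N-\phi(e)\|_1\le C(L^3/\sqrt N+\varepsilon).$$

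**Step 2: smoothing.** By Lemma A.1, the function $(e-i\rho)/C$ satisfies the hypothesis of Lemma A.3. Therefore

$$\|\phi(e)-\phi(i\rho)\|_1\le C(R/\sqrt L+\varepsilon).$$

**Step 3: product rule.** Write $i_k,\rho_k,\dot\rho_k$ for the values at $t_k$, and let $\theta_k=\rho_k-\rho_{k+1}-\dot\rho_kw_k$. Then

$$i_k\rho_k-i_{k+1}\rho_{k+1}=\rho_k(i_k-i_{k+1})+\dot\rho_ki_kw_k+\dot\rho_k(i_{k+1}-i_k)w_k+i_{k+1}\theta_k .$$

After conditioning on $\mathcal F_k$ and $\sigma_{k+1}$, the first two terms contribute exactly $Sig_m$ and $Exc_m$ to $\phi_m(i\rho)$.

The last two terms vanish unless $[S_k,S_{k+1}]$ meets $W$. Let $\chi_k$ be the indicator of this event. By (2), $\mathbb E[w_k^2\chi_k|\mathcal F_k]\le Ce^{-\mathrm{dist}(S_k,W)/2}$. Lemma A.2 then gives

$$\mathbb E\sum_{k<D}w_k^2\chi_k\le C(R+\varepsilon).$$

Since $\psi'$ is $6$-Lipschitz, $|\theta_k|\le3w_k^2/R^2$. Summed over $m$, the fourth term contributes at most $C(R+\varepsilon)/R^2$.

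By concavity of the impurity, $c-i_k$ is a submartingale with values in $[0,c]$. Hence $\mathbb E\sum_k(i_{k+1}-i_k)^2\le c^2$. Since $\dot\rho_k\le C/R$, Cauchy–Schwarz bounds the contribution of the third term by $C\sqrt{R+\varepsilon}/R$.

The total error is at most $C(R/\sqrt L+R^{-1/2}+\varepsilon)$, and $R=L^{1/3}$. ∎

## Appendix B. Proof of Theorem 2

### Part (a)

Generate $\sigma$ from independent uniform arrival times $U_m\in[0,1]$, with $B_u=\{X_m:U_m\le u\}$. Let $t(u)$ be the node of the branch at time $u$, and let $S(u)=-\log P(t(u))$.

**Step 1: locating the window.** Each $h_m$ is non-increasing, so $\mathcal H$ is concave. Hence $uH(V)\le\mathcal H(u)\le up\log c$, which gives

$$\tau\le1-\gamma,\qquad L/\log c\le\tau p\le L/\gamma .$$

With probability at least $(1-u)^d$, no other variable of the group of $X_m$ is in $B_u$. Therefore $\mathcal H'(u)\ge(1-u)^d\gamma p$.

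The variable $S(u)$ has mean $\mathcal H(u)$ and is a sum of independent terms, one per group. Each term vanishes unless its group meets $B_u$, and has bounded second moment given $B_u$. Thus $\mathrm{Var}\,S(u)\le Cpu$.

Set

$$\eta=L^{-1/4},\quad u_\pm=\tau(1\pm\eta),\quad u^*=\tau(1+3\eta),\quad D=\lceil\tau p(1+2\eta)\rceil .$$

For large $N$, we have $u^*\le1-\gamma/2$ and $D\le\min(L^2,(1-\gamma/2)p)$. Let $\mathcal E$ be the event

$$S(u_-)<L-R,\qquad S(u_+)>L+R,\qquad |B_{u_+}|\le D\le|B_{u^*}| .$$

Since $|\mathcal H(u_\pm)-L|\ge\eta L/C$, the first two conditions fail with probability at most $CL^{-1/2}$, by Chebyshev's inequality. The third fails with probability at most $Ce^{-\sqrt L/C}$, by Chernoff's bound. So $\mathbb P(\mathcal E^c)\le CL^{-1/2}$.

Let $\gamma'=\gamma(\gamma/2)^d/2$. The groups that do not meet $B_{u^*}$ have expected total entropy at least $2\gamma'p$. By Hoeffding's inequality, this total is at least $\gamma'p$ except with probability $e^{-p/C}$.

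Use $\gamma'$ in Definition 2. Then $\mathbb P(\nu>0)\le Ce^{-\sqrt L/C}$. It follows that $\|\nu\|_2\le C$ and $\varepsilon\le CL^{-1/2}$, so Theorem 1 applies with error $CL^{-1/6}$.

**Step 2: the signal.** Let $G_k=G(X_{\sigma_{k+1}}|t_k)$. Conditioning on $U_m$ gives

$$\int_0^\tau g_m=\mathbb E\sum_k\mathbb 1(\sigma_{k+1}=m)\,\mathbb 1(U_m\le\tau)\,G_k .$$

In $Sig_m$, the weight $\mathbb 1(U_m\le\tau)$ is replaced by $\mathbb 1(k<D)\rho_k$. On $\mathcal E$, the two weights agree unless $U_m\in[u_-,u_+]$. Hence

$$\sum_m\Big|Sig_m-\int_0^\tau g_m\Big|\le\int_{u_-}^{u_+}\sum_mg_m+\mathbb E\Big[\mathbb 1_{\mathcal E^c}\sum_kG_k\Big].$$

The groups remain independent given a node $t$, so $V$ splits into $d$ families of independent variables. Within a family, the impurity decreases sum to at most $i(t)$. This follows from superadditivity of mutual information for the entropy, and from Bessel's inequality for the Gini index. Thus

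$$(1-u)\sum_mg_m(u)=\mathbb E\sum_mG(X_m|t(u))\le C,$$

and the integral is at most $C\eta$.

Next, $\mathbb E[\sum_{j\ge k}G_j\mid\mathcal F_k,\sigma_{k+1}]\le c$ by telescoping, so $\mathbb E(\sum_kG_k)^2\le2c^2$. By Cauchy–Schwarz, the second term is at most $CL^{-1/4}$.

**Step 3: the shares of the excess.** Let $\pi_m=h_m(\tau)/\sum_jh_j(\tau)$ and $\Sigma=\sum_mExc_m$. Take the signs of $Exc_m-\Sigma\pi_m$ and subtract their $\pi$-mean. This gives numbers $|\xi_m|\le2$ with $\sum_m\xi_m\pi_m=0$ and

$$\sum_m|Exc_m-\Sigma\pi_m|=\sum_m\xi_mExc_m=\mathbb E\sum_{k<D}\dot\rho_k\,i_k\frac{T(t_k)}{p-k},$$

where $T(t)=\sum_m\xi_mH(X_m|t)$.

The variable $T(t(\tau))$ is a sum of bounded independent terms, with mean $(1-\tau)\sum_m\xi_mh_m(\tau)=0$. Each arrival changes $T$ by at most $C$. Therefore $T^*=\sup_{u\in[u_-,u_+]}|T(t(u))|$ satisfies

$$\|T^*\|_2\le C(\sqrt p+\eta p)\le C\eta p .$$

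On $\mathcal E$, every node of the branch with $\dot\rho>0$ is some $t(u)$ with $u\in[u_-,u_+]$. In all cases $|T|\le Cp$ and $p-k\ge\gamma p/2$. By Lemma A.2 and the bound on $\nu$, the sum $\Lambda=\sum_{k<D}\dot\rho_k$ has $\|\Lambda\|_2\le C$. Hence

$$\sum_m|Exc_m-\Sigma\pi_m|\le C\,\mathbb E\big[\Lambda(T^*/p+\mathbb 1_{\mathcal E^c})\big]\le CL^{-1/4}.$$

**Step 4: the total excess.** Since $\mathbb Ee(t_p)\le\mathbb Ee(t_D)\le C\varepsilon$,

$$\sum_m\mathbb E\,Imp_N(X_m)=e(t_0)-\mathbb Ee(t_p)=i(Y)+O(L^{-1/2}).$$

Also $\sum_m\int_0^\tau g_m=i(Y)-Res(\tau)$. Theorem 1 and Step 2 now give $\Sigma=Res(\tau)+O(L^{-1/6})$. Together with Step 3, this proves (a).

### Part (b)

Here $p\le L/\gamma$. Define $\phi$ with $D=p$. As in Step 1 of Appendix A, $\mathbb E\|Imp_N-\phi(e)\|_1\le CL^2/\sqrt N$. Since $Imp_\infty=\phi(i)$, Lemma A.1 gives

$$\|\phi(e)-Imp_\infty\|_1\le2\sum_{k=0}^p\mathbb E|e(t_k)-i(t_k)|\le CL\;\mathbb E\min(1,e^{S_p-L}).$$

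The variable $S_p$ is a sum of at most $L/\gamma$ independent terms with uniformly exponential tails. Its mean is $H(V)\le L/(1+\gamma)$. By Bernstein's inequality, it exceeds $L(1+\gamma/2)/(1+\gamma)$ with probability at most $e^{-L/C}$. This proves (b). ∎

## Appendix C. Proof of Theorem 3

**Step 1: reduction to the background.** By (1), $p\,Imp_N(X)$ is the sum over $k$ of the average of $\hat I(X;Y|B)$ over sets $B$ of size $k$.

Let $\kappa=\sum_xP(X_*=x)^2<1$ and $D=\lceil2L/\log(1/\kappa)\rceil$. A set of size $k$ contains at least $k-r$ background variables. Lemma A.1 gives

$$\mathbb E\hat I(X;Y|B)\le CN\sum_bP(B=b)^2\le CN\kappa^{k-r}.$$

The terms with $k\ge D$ therefore have total mean $O(1/N)$. The sum of the other terms has standard deviation $O(L^2/\sqrt N)$, by the Efron–Stein inequality.

At most a fraction $rk/(p-1)$ of the sets of size $k$ meet $V_0$. Replacing them by background sets changes the mean by $O(L^2/p)$. Up to the allowed remainder, $p\,Imp_N(X)$ thus equals

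$$\Gamma=\sum_{k\ge0}\mathbb E\hat I(X;Y|B^k),$$

where $B^k$ consists of $k$ independent background variables. From now on $S_k=-\log P(B^k)$, which is a random walk with steps of mean $\mu$.

**Step 2: the expected plug-in entropy.** Let $\zeta_s$ be binomial with parameters $(N-1,e^{-s})$, and let $\ell(s)=\mathbb E\log(1+\zeta_s)$. For any discrete variable $A$, counting the observations that share the value of a given one yields

$$\mathbb E\hat H(A)=L-\mathbb E\,\ell(-\log P(A)).$$

Differentiating the binomial probabilities gives $-\ell'(s)=\mathbb E[\zeta_s\log(1+1/\zeta_s)]$. The function $z\log(1+1/z)$, taken as $0$ at $0$, is increasing and lies between $z/(1+z)$ and $1$. So $-\ell'(s)=\mathbb P(Q>s)$ for some random variable $Q\ge0$, which we take independent of everything else. It satisfies

$$\ell(s)=\mathbb E(Q-s)_+,\qquad \mathbb EQ=\ell(0)=L,\qquad \mathbb P(Q\le s)\le\mathbb E\frac1{1+\zeta_s}\le e^{s-L}.$$

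**Step 3: renewal.** Let $U(s)=\sum_{k\ge0}\mathbb P(S_k\le s)$. For $a\ge0$, define

$$\Phi(a)=\sum_{k\ge0}\mathbb E[\ell(S_k)-\ell(S_k+a)]=\mathbb E\int_{Q-a}^QU(s)\,ds .$$

Put $a_X=-\log P(X)$, and define $a_Y$ and $a_{XY}$ likewise. Writing the conditional mutual information as a sum of four entropies gives

$$\Gamma=\mathbb E[\Phi(a_X)+\Phi(a_Y)-\Phi(a_{XY})].$$

For positive non-arithmetic steps with finite variance, the renewal theorem states that

$$\delta(s)=U(s)-\frac s\mu-\frac{\mu_2}{2\mu^2}\to0\qquad\text{as }s\to\infty$$

(Feller, 1971, Section XI.3). Moreover $|\delta(s)|\le C(1+a)$ for $s\ge-a$. Therefore

$$\Big|\mu\Phi(a)-a\Big(L+\frac{\mu_2}{2\mu}\Big)+\frac{a^2}2\Big|\le Ca\sup_{s\ge L/4}|\delta(s)|+Ca(1+a)\big(N^{-1/2}+\mathbb 1(a>L/4)\big).$$

Each of $a_X,a_Y,a_{XY}$ exceeds $s$ with probability at most $c^2e^{-s}$. The expectation of the right-hand side thus tends to zero, uniformly in the law of $(X,Y)$. Since $\mathbb E[a_X+a_Y-a_{XY}]=I(X;Y)$, the theorem follows. ∎

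## Appendix D. Proof of Theorem 5

Constants depend only on $K$. We follow the branch of a uniformly chosen learning observation, and write $n_k$ for the size of its node at depth $k$. The expected importance of a variable is the expected sum of the impurity decreases that it produces on this branch.

**Step 1: the limit $p\to\infty$.** Consider the *ideal tree*, grown on the same outputs, in which each node draws $K$ new columns of fair bits as candidates. For a column $A$, let $\Delta_k(A)$ be its empirical impurity decrease at depth $k$ of the ideal branch. Let $q_k(y)$ be the probability that a candidate with decrease $y$ beats $K-1$ new columns at that node. This function is non-decreasing in $y$. Define

$$F(A)=K\sum_{k\ge0}\mathbb E\big[\Delta_k(A)\,q_k(\Delta_k(A))\big].$$

We claim that $p\,\mathbb E\,Imp_N^K(A)\to F(A)$ for $A\in\{X,Z\}$.

For fixed $k$, the variable $A$ is a candidate at depth $k$ with probability $(1+o(1))K/p$. Given this, with probability $1-o(1)$, all the other candidates drawn so far are distinct background variables. This gives convergence term by term.

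It remains to bound the tail of the series. Two given observations differ on at least $p/3$ variables, except with probability $e^{-p/C}$. While they share a node, these variables are unused. For large $p$, all $K$ candidates are among them with probability at least $4^{-K}$. Hence

$$\mathbb P(n_k\ge2)\le N\big((1-4^{-K})^k+e^{-p/C}\big).$$

The term at depth $k<p$ is at most $\frac{pK}{p-k}\mathbb P(n_k\ge2)\le K(k+1)\mathbb P(n_k\ge2)$. The claim follows, and we now work in the ideal tree.

**Step 2: node sizes.** Any other observation in the node is separated from ours by all $K$ candidates with probability $2^{-K}$. So $n_k-1$ contracts in conditional mean by a factor at most $1-2^{-K}$.

From the first depth at which $n_k\le2^{j+1}$, the expected sum of $n_k-1$ is thus at most $2^{K+j+1}$. On average, at most $2^{K+1}$ nodes have a size in $(2^j,2^{j+1}]$. For $n\ge2$, it follows that

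$$\mathbb E\,\#\{k:2\le n_k\le n\}\le C\log n,\qquad \mathbb E\sum_k\frac{\mathbb 1(n_k>n)}{n_k}\le\frac Cn .\tag{3}$$

**Step 3: decreases at large nodes.** At a node, bounding the divergence from the uniform law by the chi-square divergence gives

$$\hat I(X;Y)\le4\sum_y\hat P(y)\big(\hat P(X=1|y)-\tfrac12\big)^2 .$$

Given the outputs and the ideal tree, $\Delta_k(X)$ therefore has mean at most $4\eta^2+2/n_k$. The same bound with $\eta=0$ shows that the best of $K$ new columns has mean decrease at most $2K/n_k$.

**Step 4: $Z$ beats a fair bit.** Write $Z=(Z_1,Z_2)$ as a pair of fair bits. Then $\Delta_k(Z)\ge\Delta_k(Z_1)$ at every node.

The entropy dominates the Gini index, so the root has expected impurity at least $1/4$. By (3) and Step 3, we can fix $m_1=m_1(K)$ such that the nodes larger than $m_1$ remove at most $1/8$ of impurity on average. The first node of size at most $m_1$ is then impure with probability at least $1/8$. In that case its impurity is at least $1/m_1$.

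With conditional probability at least $4^{-m_1}$, all its observations have $Z_1=0$ and $Z_2=Y$. Then $Z_1$ has zero decrease, while $Z$ has the largest possible decrease and wins with probability at least $1/K$. Hence

$$F(Z)-F(Z_1)\ge b,\qquad\text{where}\quad b=\frac{4^{-m_1}}{8m_1}.$$

**Step 5: $X$ behaves like a fair bit.** Given the outputs, couple the columns $X$ and $Z_1$ so that each entry differs with probability $\eta$. At a node of size at most $m_2$, their decreases differ with probability at most $\eta m_2$. At larger nodes we use Step 3. By (3),

$$F(X)-F(Z_1)\le C\big(\eta\,m_2\log m_2+\eta^2\log N+1/m_2\big).$$

Choose $m_2$ so that the last term is at most $b/4$. Then choose $a_K\le b/2$ so that the first two terms together are at most $b/4$. This gives $F(Z)-F(X)\ge b/2\ge a_K$. ∎

## Appendix E. Proof of Theorem 6

We keep $\kappa$, $S_k$ and $\zeta_s$ from Appendix C. The trees can be generated as follows. Draw uniformly among the variables not yet discarded on the branch. If the variable is constant on the node, discard it. Otherwise split on it, and discard it if it is a background variable.

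**Step 1: only the first draw of $Z$ matters.** On the branch of a uniformly chosen observation, the background variables come in a uniform order. The number of them that precede the first draw of $Z$ is uniform on $\{0,\dots,p-1\}$, independently of this order and of the data.

Let $k^*$ be the number of background variables, in that order, needed to isolate the observation, with $k^*=p$ if they do not isolate it. Since $\mathbb P(k^*>k)\le N\kappa^k$, we have $\mathbb E(k^*)^2\le CL^2$.

A second split on $Z$ requires two draws of $Z$ before $k^*$ background variables have been drawn. Given $k^*$, this has probability at most $(k^*/p)^2$. There are at most $c-1$ splits on $Z$, so the later ones contribute $O(L^2/p^2)=o(1/p)$.

**Step 2: the first draw.** Given the inputs, a node of size $n\ge1$ has $\mathbb E[n\hat i]=(n-1)\,i(Y)$. Any split into two non-empty children therefore adds $i(Y)/N$ to the expected importance.

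For a node of probability $v=e^{-s}$ defined by background variables, $Z$ is non-constant on its sample with probability

$$1-(1-v)^N-\sum_z\Big[\big(1-v(1-P(z))\big)^N-(1-v)^N\Big].$$

Let $b_z=-\log(1-P(z))$ and

$$\Psi(s)=\frac{1-(1-e^{-s})^N}{Ne^{-s}}=\mathbb E\frac1{1+\zeta_s}.$$

Divided by $Nv$, the probability above equals $\sum_z(1-P(z))[\Psi(s+b_z)-\Psi(s)]$. This ratio is at most $Nv$, so extending the sum over depths to $k\ge p$ costs $O(N\kappa^p)=o(1)$. We obtain

$$p\,\mathbb E\,Imp_N(Z)=i(Y)\sum_z(1-P(z))\sum_{k\ge0}\mathbb E\big[\Psi(S_k+b_z)-\Psi(S_k)\big]+o(1).$$

The function $\Psi$ is the distribution function of a variable $Q'\ge0$, which we take independent of the walk. Since $\Psi(s)\le e^{s-L}$, this variable tends to infinity in probability. The inner sum is the expected number of $k$ with $S_k\in[Q'-b_z,Q')$.

By Blackwell's theorem, the expected number of points $S_k$ in an interval of length $b$ tends to $b/\mu$ as the interval moves to infinity. It is also bounded over all positions of the interval (Feller, 1971, Section XI.1). The inner sum thus tends to $b_z/\mu$, which proves the theorem. ∎
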